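# Differentially Private Secure Multiplication of Long Vectors: The Optimal Error with Short Messages and Arbitrary Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $\mathsf M$ data owners who distribute vectors of length $L$ among $\mathsf N$ nodes, so that the shares of any $\mathsf T$ nodes are $\epsilon$-differentially private in each entry. A decoder estimates the sum of the coordinatewise products despite $\mathsf E$ erasures and $\mathsf A$ adversaries. Existing converses for differentially private multiplication assume additive noise and linear decoding. We assume instead that the nodes send $o(L)$ bits in total, or $o(L^{1/3})$ bits if $\mathsf M\ge3$. The owners' independent encoders, the node computations and the decoder are arbitrary.

Let $\mathsf K=\mathsf N-\mathsf E-2\mathsf A$ for one-round schemes and $\mathsf K=\mathsf N-\mathsf E-\mathsf A$ for interactive schemes. Suppose that $\mathsf N>\mathsf T+\mathsf E+2\mathsf A$ and $(\mathsf M-1)\mathsf T<\mathsf K\le \mathsf{MT}$. For independent vectors with i.i.d. entries, we give a single-letter formula for the optimal mean square error per coordinate as $L\to\infty$. It holds with any square-integrable function in place of the product. For products of worst-case inputs, whose range grows at most polynomially to infinity, we determine the limit for all parameters. It is $0$, $\sigma^*(\epsilon)^{2\mathsf M}$ or $\infty$, where $\sigma^*(\epsilon)^2$ is the variance of the staircase mechanism. Schemes that send $O(\log^2L)$ bits approach every finite limit.

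## I. Introduction

Shamir's secret sharing [1] lets $\mathsf N$ nodes multiply two secrets while any $\mathsf T$ of them learn nothing, provided that $\mathsf N\ge2\mathsf T+1$ [2]. It also needs little communication. To compute the inner product of two long vectors, each node returns a single number, the inner product of its shares.

Cadambe, Devulapalli, Jeong and Calmon [3] showed that $\mathsf T+1$ nodes can multiply approximately if perfect privacy is relaxed to differential privacy (DP) [4]. For inputs of second moment $\eta$, their mean square error approaches

$$\frac{\eta^2}{(1+\mathtt{SNR}^*)^2},\qquad \mathtt{SNR}^*=\frac{\eta}{\sigma^*(\epsilon)^2},\tag{1}$$

where $\sigma^*(\epsilon)^2$ is the least variance of additive $\epsilon$-DP noise. Hu and Cadambe [5] obtained the same error with $\mathsf E$ erasures and $\mathsf A$ adversaries when $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1$. They later extended the fault-free result to $\mathsf M$ multiplicands for $(\mathsf M-1)\mathsf T<\mathsf N\le\mathsf{MT}$ [6].

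The matching converses assume that shares are formed by adding noise, that nodes multiply their shares, and that the decoder is linear. Yet correcting adversarial errors is already a nonlinear operation. An owner could also encode many entries jointly, and the nodes could talk to each other. These converses therefore leave open whether the trade-off is a limit of secure computation or only of one family of codes.

Some restriction is needed for this question to make sense, since nodes could otherwise forward their shares to the decoder. We restrict only the number of bits that the nodes send: $o(L)$ for two vectors of length $L$, and $o(L^{1/3})$ for three or more. Under this restriction we prove the following as $L\to\infty$.

* **An exact trade-off for additive statistics.** For independent i.i.d. data, in the range of parameters corresponding to [3], [5], [6], the optimal error of estimating $\sum_l f(X_{1,l},\dots,X_{\mathsf M,l})$ has a single-letter formula (Theorem 1). For multiplication it has the product form of (1), with the best private estimator of one entry in place of the linear one.
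* **A complete answer for worst-case products.** For inputs from a range growing at most polynomially to infinity, we find the limiting error for all $\mathsf N,\mathsf T,\mathsf E,\mathsf A,\mathsf M$ (Theorem 2). Whenever it is positive and finite, staircase noise is optimal among all schemes. The node count of [5] is necessary for it to be finite.
* **The value of interaction.** Given that node count, an adversary costs two nodes in one round and one node with interaction. Interaction changes these limits in no other way.
* **Matrix products.** For two matrices with bounded independent entries, the converse holds at finite length, and it remains tight for communication sublinear in the size of the matrices (Theorem 3).

The main step is the converse. Joint encoding may make the entries of a vector strongly dependent given a coalition's shares. We reveal one owner's entries from left to right and another's from right to left. The resulting prediction errors yield an orthogonal component of the target whose energy splits over coordinates. We then represent these errors as conditional means of independent signs, and show that a short transcript is almost uncorrelated with this component.

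*Related works:* Splitting the nodes into $\mathsf M$ private coalitions is the standard obstruction to multiplicative secret sharing [7]. Boyle et al. [8] related short output shares in information-theoretic homomorphic secret sharing to communication complexity. We use the same reduction, but the shares now leak information and the goal is the exact error.

McGregor et al. [9] bounded the order of the error of two-party DP inner products, viewing the data given a private transcript as an unpredictable source; see also [10]. Kairouz, Oh and Viswanath [11] found optimal protocols when each party holds one bit. In those works the transcript must be private. Here, as in [3], [5], [6], the decoder's view need not be.

The two-party case of Proposition 3 below is a form of the Gap-Hamming bound of Chakrabarti and Regev [12], and is essentially the Fisher information bound of Hadar et al. [13]; see [14] for recent related work. We include a short proof, in the spirit of the covariance analysis of Ordentlich and Polyanskiy [15]. The multiparty case uses the inequality of Babai, Nisan and Szegedy [16].

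Our schemes combine known ingredients. The cancellation that leaves only a product of estimation errors comes from [3], [6]. The interactive scheme applies sum-check [17] to shared data, following [18]. Verification was used to lower the cost of adversaries in coded computing in [19].

*Notations:* We write $[a]=\{1,\dots,a\}$ and $\|X\|=(\mathbb E X^2)^{1/2}$. Sans-serif letters are fixed system parameters. Implied constants do not depend on $L$ or on the communication budget. Information is measured in nats. All spaces are standard Borel and all maps are measurable.

## II. System Model and Main Results

### A. System Model

Fix $\mathsf N,\mathsf T\ge1$, $\mathsf E,\mathsf A\ge0$, $\mathsf M\ge2$ and $\epsilon>0$. Owner $m\in[\mathsf M]$ holds $\mathbf X_m=(X_{m,1},\dots,X_{m,L})\in\mathcal X^L$, where $\mathcal X\subseteq\mathbb R$. The target is

$$F=\sum_{l=1}^L f(X_{1,l},\dots,X_{\mathsf M,l}).$$

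A *$k$-bit scheme* has two phases. First, each owner applies an arbitrary randomized map to its whole vector and gives one share to each node. Shares may have any size. As in [5], different owners use independent randomness.

Second, the nodes and the decoder communicate, and the decoder outputs $\tilde F$. We consider two classes.

* In a *one-round* scheme, each node sends one binary string of prescribed length to the decoder, which applies an arbitrary deterministic function.
* In an *interactive* scheme, the nodes and the decoder exchange messages for any number of rounds. A fixed schedule specifies senders, recipients and lengths.

In both classes the nodes send at most $k$ bits in total, including bits sent to each other. Messages from the decoder are free. We denote all coins of the second phase by $\Omega$. They are independent of the inputs and shares, but may be correlated across nodes in any way.

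Up to $\mathsf E$ *erased* nodes may fall silent at any time. Up to $\mathsf A$ *adversarial* nodes send arbitrary messages, chosen with knowledge of all inputs, all shares and all coins tossed so far. A *fault strategy* consists of these two sets and their possibly randomized behavior.

**Definition 1 ($\mathsf T$-node $\epsilon$-DP).** A randomized map $\mathcal M$ is $\epsilon$-DP if $\mathbb P(\mathcal M(\mathbf x)\in\mathcal B)\le e^\epsilon\,\mathbb P(\mathcal M(\mathbf x')\in\mathcal B)$ for every Borel set $\mathcal B$, whenever $\mathbf x,\mathbf x'$ differ in one entry and by at most $1$. A scheme is $\mathsf T$-node $\epsilon$-DP if, for every owner, the map from its vector to the shares of any $\mathsf T$ or fewer nodes is $\epsilon$-DP.

Our converses use only this condition on the shares. Our schemes also keep the coalition's entire view private.

**Definition 2 (Mean square error).** In the *average-case* setting, all entries are independent, $X_{m,l}\sim\mu_m$, and $f\in L^2(\mu_1\times\dots\times\mu_{\mathsf M})$. The error $\mathtt{MSE}$ of a scheme is the supremum of $\mathbb E(\tilde F-F)^2$ over fault strategies. In the *worst-case* setting, the inputs are deterministic and the supremum is also taken over them.

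For one-round schemes, this treatment of faults is the same as in [5]. Let $\mathtt{MSE}^*_{\rm av}(L,k)$ and $\mathtt{MSE}^*_{\rm wc}(L,k)$ be the infima over $\mathsf T$-node $\epsilon$-DP $k$-bit schemes of the given class. Set

$$\mathsf K=\begin{cases}\mathsf N-\mathsf E-2\mathsf A&\text{for one-round schemes},\\ \mathsf N-\mathsf E-\mathsf A&\text{for interactive schemes}.\end{cases}$$

We call a budget $k=k(L)$ *short* if $k/\log^2L\to\infty$ and

$$k=o(L)\ \text{ if }\mathsf M=2,\qquad k=o(L^{1/3})\ \text{ if }\mathsf M\ge3.\tag{2}$$

### B. Main Results

The optimal error is expressed through one entry of each owner.

**Definition 3 (Residual error).** Let $(X_m,Z_m)$, $m\in[\mathsf M]$, be independent pairs, where $X_m\sim\mu_m$ and $Z_m$ is the output of an $\epsilon$-DP map on $\mathcal X$ applied to $X_m$. Let $P_m$ denote conditional expectation given all these variables except $X_m$. Define

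$$f^\perp=(I-P_1)\cdots(I-P_{\mathsf M})\,f(X_1,\dots,X_{\mathsf M}),\qquad \Delta(f)=\inf\|f^\perp\|^2,$$

where the infimum is over the $\mathsf M$ maps.

For $f=x_1\cdots x_{\mathsf M}$ we have $f^\perp=\prod_m(X_m-\mathbb E[X_m|Z_m])$. Hence

$$\Delta(f)=\prod_{m}v(\mu_m),\qquad v(\mu)=\inf_{\epsilon\text{-DP maps}}\mathbb E\,\mathrm{Var}(X|Z),\quad X\sim\mu.\tag{3}$$

**Theorem 1.** *Let $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1$ and $\mathsf K>(\mathsf M-1)\mathsf T$. For either class of schemes, every square-integrable $f$ and every short budget,*

$$\lim_{L\to\infty}\frac{\mathtt{MSE}^*_{\rm av}(L,k)}{L}=\begin{cases}\Delta(f),&\mathsf K\le\mathsf{MT},\\0,&\mathsf K>\mathsf{MT}.\end{cases}$$

Achievability is proved in Section III and the converse in Section IV.

Recall that $\sigma^*(\epsilon)^2$ is the least variance of a random variable $R$ for which $x\mapsto x+R$ is $\epsilon$-DP on $\mathbb R$. The staircase distribution attains it [20].

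**Theorem 2.** *Let $f=x_1\cdots x_{\mathsf M}$ and $\mathcal X=[-\Lambda,\Lambda]$, where $\Lambda=\Lambda(L)\to\infty$ and $\Lambda\le L^{O(1)}$. For either class of schemes and every short budget,*

$$\lim_{L\to\infty}\frac{\mathtt{MSE}^*_{\rm wc}(L,k)}{L}=\begin{cases}0,&\mathsf N>\mathsf T+\mathsf E+2\mathsf A\ \text{ and }\ \mathsf K>\mathsf{MT},\\ \sigma^*(\epsilon)^{2\mathsf M},&\mathsf N>\mathsf T+\mathsf E+2\mathsf A\ \text{ and }\ (\mathsf M-1)\mathsf T<\mathsf K\le\mathsf{MT},\\ \infty,&\text{otherwise}.\end{cases}$$

The upper bounds are proved in Section III and the lower bounds in Appendix B-A.

The model extends to matrices. Two owners hold $d\times L$ matrices, neighboring matrices differ in one entry by at most $1$, and the decoder estimates $\mathbf X_1\mathbf X_2^T$. The error of a scheme is the largest $\mathtt{MSE}$ of its $d^2$ output entries.

**Theorem 3.** *Let $\mathsf M=2$, $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1$ and $\mathsf K\le2\mathsf T$. Let all matrix entries be independent, those of owner $m$ having law $\mu_m$ on $\mathcal X\subseteq[-1,1]$. For all $d,L,k$, every $\mathsf T$-node $\epsilon$-DP $k$-bit scheme has error at least*

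$$L\left(v(\mu_1)v(\mu_2)-16\sqrt{\frac{k}{dL}}\right).$$

*For every $\gamma>0$ and all large $L$, error at most $L(v(\mu_1)v(\mu_2)+\gamma)$ is achievable with $O(d^2\log^2L)$ bits.*

The proof is in Appendix B-B.

**Remark 1.** If $\mu$ has variance $\eta$, staircase noise and linear estimation give $v(\mu)\le\eta/(1+\mathtt{SNR}^*)$. Thus (3) is at most the value $\eta^{\mathsf M}/(1+\mathtt{SNR}^*)^{\mathsf M}$ of [3], [5], [6]. The constant in Theorem 2 is the limit of that value as $\eta\to\infty$.

For a uniform bit on $\mathcal X=\{0,1\}$, privacy confines the posterior odds to $[e^{-\epsilon},e^\epsilon]$, and randomized response attains the endpoints. Hence

$$v(\mu)=v_0:=\frac{e^\epsilon}{(1+e^\epsilon)^2}.\tag{4}$$

For uniform bits, $\Delta$ is therefore $v_0^{\mathsf M}$ for the size of a set intersection and $4v_0^2$ for Hamming distance.

**Remark 2.** For $\mathsf M=2$, the range $k=o(L)$ cannot be enlarged when $\mathcal X$ is finite and $\Delta(f)>0$. The owners can Shamir-share their first $\delta L$ entries over a fixed field, and the nodes can forward these shares using $O(\delta L)$ bits. The decoder corrects the faults and recovers those entries. Applying Theorem 1 to the others gives error $(1-\delta)L\Delta(f)+o(L)$.

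**Remark 3.** Take $\mathsf M=2$, $\mathsf E=0$, $\mathsf A=\mathsf T$ and $\mathsf N=3\mathsf T+1$. The limit in Theorem 2 is $\sigma^*(\epsilon)^4$ in one round and $0$ with interaction. When $\mathsf A=0$, the two classes have the same limits.

**Remark 4.** We do not know whether $o(L^{1/3})$ can be replaced by $o(L)$ when $\mathsf M\ge3$. We also do not determine the average-case limit outside the hypotheses of Theorem 1.

## III. Proposed Coding Schemes

Each owner publishes a private estimate of its data and secret-shares the data itself. For $\theta\in\{0,1\}$, define

$$Q(a_1,\dots,a_{\mathsf M},b_1,\dots,b_{\mathsf M})=\prod_m a_m-\theta\prod_m(a_m-b_m).$$

This polynomial is homogeneous of degree $\mathsf M$, but its degree in the variables $a_m$ is only $\mathsf M-\theta$.

**Proposition 1.** *Let $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1$ and $\mathsf K>(\mathsf M-\theta)\mathsf T$. Suppose owner $m$ computes $\mathbf a_m,\mathbf b_m\in[-\Gamma,\Gamma]^n$ from its data, where $n,\Gamma\ge2$ are integers, $\mathbf a_m$ is deterministic and $\mathbf b_m$ is $\epsilon$-DP. Put*

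$$C=\sum_{z=1}^n Q\big(a_1(z),\dots,a_{\mathsf M}(z),b_1(z),\dots,b_{\mathsf M}(z)\big).$$

*There is a $\mathsf T$-node $\epsilon$-DP scheme with $\|\tilde F-C\|\le2$ for all inputs and fault strategies. It uses $O(\log(n\Gamma))$ bits in the one-round case and $O(\log^2(n\Gamma))$ bits in the interactive case.*

Sections III-A to III-C prove this proposition, and Section III-D applies it.

### A. Coding Schemes

Pad the vectors with zeros so that $n=2^\nu$. Choose an integer $s=O(n\Gamma^{\mathsf M-1})$ such that rounding all entries to multiples of $1/s$ changes $C$ by at most $1$. Call the new value $C'$. Then $s^{\mathsf M}C'$ is an integer, and $|C'|\le B:=n(1+2^{\mathsf M})\Gamma^{\mathsf M}$. Choose a prime

$$q>\max\{\mathsf N,\ 2s^{\mathsf M}B,\ 4\mathsf{AM}\nu B^2\},\qquad q=(n\Gamma)^{O(1)}.$$

Let $\bar a_m(z),\bar b_m(z)\in\mathbb F_q$ be the rounded entries multiplied by $s$.

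For each $z$, owner $m$ independently draws a uniform polynomial $p_{m,z}$ of degree at most $\mathsf T$ with $p_{m,z}(0)=\bar a_m(z)$. Node $i$ receives $p_{m,z}(i)$ and $\bar b_m(z)$ for all $z$. It sends $H(i)$ to the decoder, where

$$H(x)=\sum_zQ\big(p_{1,z}(x),\dots,p_{\mathsf M,z}(x),\bar b_1(z),\dots,\bar b_{\mathsf M}(z)\big).$$

We have $\deg H\le(\mathsf M-\theta)\mathsf T<\mathsf K$. The value $H(0)=s^{\mathsf M}C'\bmod q$ determines $C'$.

### B. Differential Privacy Analysis

The evaluations held by any $\mathsf T$ nodes are uniform and independent of $(\mathbf a_m,\mathbf b_m)$. Their shares are thus a post-processing of $\mathbf b_m$, and are $\epsilon$-DP. The only further messages that nodes receive below are independent uniform challenges.

### C. Error Correction Methods

In the one-round case, $(H(i))_{i\in[\mathsf N]}$ lies in a Reed–Solomon code of distance at least $\mathsf N-\mathsf K+1=\mathsf E+2\mathsf A+1$. The decoder recovers $H$ and outputs $C'$.

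In the interactive case we use the sum-check protocol [17], which has the following guarantee. Let $h$ be a polynomial in $\nu$ variables over $\mathbb F_q$, of degree at most $\mathsf M$ in each. A prover claims a value of $\sum_{u\in\{0,1\}^\nu}h(u)$. In round $j\in[\nu]$ it sends $\mathsf M+1$ field elements and then receives a fresh uniform challenge $r_j$. The verifier decides from these messages and the single value $h(\mathbf r)$. An honest prover is always accepted, and a false claim is accepted with probability at most $\mathsf M\nu/q$.

Identify $[n]$ with $\{0,1\}^\nu$. Let $\hat a_{m,i}$ and $\hat b_m$ be the multilinear extensions of $z\mapsto p_{m,z}(i)$ and $z\mapsto\bar b_m(z)$. The polynomial

$$h_i=Q(\hat a_{1,i},\dots,\hat a_{\mathsf M,i},\hat b_1,\dots,\hat b_{\mathsf M})$$

sums to $H(i)$ over the cube. The decoder runs sum-check with all nodes in parallel, using common challenges.

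Each node $i$ then sends the $2\mathsf M$ values $\hat a_{m,i}(\mathbf r)$ and $\hat b_m(\mathbf r)$. As functions of $i$, these are polynomials of degree at most $\mathsf T$. Since $\mathsf N\ge\mathsf T+\mathsf E+2\mathsf A+1$, the decoder recovers their true values for every $i$. It can therefore compute every $h_i(\mathbf r)$ and finish the checks.

At least $\mathsf K$ nodes are never faulty, and they are accepted. The decoder interpolates $H$ from $\mathsf K$ accepted claims and clips the resulting estimate of $C'$ to $[-B,B]$. A false claim is used with probability at most $\mathsf{AM}\nu/q$, so

$$\mathbb E(\tilde F-C')^2\le4B^2\mathsf{AM}\nu/q\le1.$$

Together with $|C-C'|\le1$, this proves Proposition 1. ∎

### D. Accuracy Analysis

Call $f$ *separable* if

$$f(x_1,\dots,x_{\mathsf M})=\sum_{j=1}^J\prod_m g_{m,j}(x_m)\tag{5}$$

for finitely many bounded functions $g_{m,j}$.

**Lemma 1.** *Both $\sqrt{\Delta(f)}$ and $\sqrt{\mathtt{MSE}^*_{\rm av}(L,k)/L}$ change by at most $\|f-f'\|$ when $f$ is replaced by a function $f'$ with the same mean.*

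*Proof.* The operators $P_m$ are commuting orthogonal projections, so $f\mapsto f^\perp$ is a contraction. This gives the first claim. The difference of the two targets is a sum of $L$ independent centered terms, and has norm $\sqrt L\|f-f'\|$. The triangle inequality, applied to each scheme and fault strategy, gives the second claim. ∎

Separable functions are dense in $L^2$ and include the constants. By Lemma 1, it suffices to prove both directions of Theorem 1 for them.

*Achievability in Theorem 1.* Fix maps as in Definition 3, and apply them independently to all entries to obtain $Z_{m,l}$. Use Proposition 1 with $n=JL$ and

$$a_m(l,j)=g_{m,j}(X_{m,l}),\qquad b_m(l,j)=\mathbb E[g_{m,j}(X_{m,l})\mid Z_{m,l}].$$

If $\mathsf K>\mathsf{MT}$, take $\theta=0$, so that $C=F$. Otherwise take $\theta=1$. Then $F-C$ is a sum of $L$ independent copies of the centered variable $f^\perp$, and

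$$\sqrt{\mathtt{MSE}}\le\sqrt L\,\|f^\perp\|+2.$$

The scheme uses $O(\log^2L)$ bits. Let $L\to\infty$ and then take the infimum over the maps. ∎

*Achievability in Theorem 2.* Take $a_m(l)=X_{m,l}$. If $\mathsf K>\mathsf{MT}$, use $\theta=0$ and $\mathbf b_m=0$.

Otherwise use $\theta=1$. Let $R_{m,l}$ be independent centered staircase variables of variance $\sigma^2=\sigma^*(\epsilon)^2$. Let $b_m(l)$ be $X_{m,l}+R_{m,l}$ clipped to $[-\Lambda-L,\Lambda+L]$. The difference $D=b_m(l)-a_m(l)$ lies between $0$ and $R=R_{m,l}$, and equals $R$ if $|R|\le L$. Hence

$$\mathbb ED^2\le\sigma^2,\qquad|\mathbb ED|\le\mathbb E\big[|R|\mathbf 1\{|R|>L\}\big]\le\sigma^2/L.$$

For fixed inputs these differences are independent. Thus

$$\mathbb E(F-C)^2\le L\sigma^{2\mathsf M}+L^2(\sigma^2/L)^{2\mathsf M}=L\sigma^{2\mathsf M}+o(1),$$

and Proposition 1 completes the proof. ∎

## IV. Converse Analysis

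The following proposition completes the proof of Theorem 1.

**Proposition 2.** *If $1\le\mathsf K\le\mathsf{MT}$ and $k$ satisfies (2), then $\liminf_{L\to\infty}\mathtt{MSE}^*_{\rm av}(L,k)/L\ge\Delta(f)$.*

By Lemma 1 we may assume (5). Fix a $\mathsf T$-node $\epsilon$-DP $k$-bit scheme.

### A. Removing the Faulty Nodes

Choose a set $\mathcal K$ of $\mathsf K$ nodes. In the interactive case, let $\mathsf E$ of the other nodes be silent throughout, and let the remaining $\mathsf A$ send only zeros. In both cases, let $Y$ be the list of all messages sent by the nodes of $\mathcal K$ when they follow the protocol. It takes at most $2^k$ values.

**Lemma 2.** $\|F-\mathbb E[F\mid Y,\Omega]\|^2\le\mathtt{MSE}$.

*Proof.* In the interactive case, the decoder's output under this fault strategy is a function of $(Y,\Omega)$.

In the one-round case, partition the nodes outside $\mathcal K$ into sets $\mathcal E,\mathcal A_1,\mathcal A_2$ of sizes $\mathsf E,\mathsf A,\mathsf A$. Let $\omega$ denote a realization of the inputs, shares and coins. Let $e_i(\omega)$ be the largest absolute error that $\mathcal A_i$ can cause when $\mathcal E$ is erased. Then $\|e_i\|^2\le\mathtt{MSE}$.

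Suppose $Y(\omega)=Y(\omega')$. Consider the received word that follows $\omega'$ on $\mathcal A_1$ and $\omega$ on $\mathcal A_2\cup\mathcal K$. The set $\mathcal A_1$ can produce it from $\omega$, and $\mathcal A_2$ can produce it from $\omega'$. Hence

$$|F(\omega)-F(\omega')|\le e_1(\omega)+e_2(\omega').$$

Exchange $\omega$ and $\omega'$ and average. With $e=(e_1+e_2)/2$, this gives

$$F(\omega)-e(\omega)\le F(\omega')+e(\omega').$$

Consequently $g(y)=\sup\{F(\omega)-e(\omega):Y(\omega)=y\}$ satisfies $|F-g(Y)|\le e$ everywhere. Since $\|e\|^2\le\mathtt{MSE}$, the lemma follows. ∎

### B. An Orthogonal Component of the Target

Partition $\mathcal K$ into $\mathsf M$ possibly empty groups of at most $\mathsf T$ nodes. Let $U_m$ be the shares that owner $m$ gives to group $m$. Define

$$Z_{1,l}=(U_1,X_{1,1},\dots,X_{1,l-1}),\qquad Z_{m,l}=(U_m,X_{m,l+1},\dots,X_{m,L})\quad(m\ge2).$$

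Owner 1's entries are thus revealed in increasing order, and the other owners' entries in decreasing order. Put

$$\alpha_{m,j,l}=g_{m,j}(X_{m,l})-\mathbb E[g_{m,j}(X_{m,l})\mid Z_{m,l}],\qquad \varphi_l=\sum_j\prod_m\alpha_{m,j,l},\qquad\varphi=\sum_l\varphi_l.$$

**Lemma 3.** $\mathbb E\varphi=0$ *and* $\mathbb E[\varphi F]=\|\varphi\|^2\ge L\Delta(f)$.

*Proof.* The owners are independent and each $\alpha_{m,j,l}$ is centered, so $\mathbb E\varphi=0$. Let $f_t$ be the $t$-th term of $F$. Independence gives

$$\mathbb E[\varphi_lf_t]=\sum_{j,j'}\prod_m\mathbb E[\alpha_{m,j,l}\,g_{m,j'}(X_{m,t})].$$

If $t<l$, the factor $m=1$ vanishes because $X_{1,t}$ is part of $Z_{1,l}$. If $t>l$, the factor $m=2$ vanishes for the same reason. If $t=l$, each factor equals $\mathbb E[\alpha_{m,j,l}\alpha_{m,j',l}]$, so the sum is $\|\varphi_l\|^2$.

For $t<l$, the variable $\alpha_{1,j',t}$ is also a function of $Z_{1,l}$, so $\mathbb E[\varphi_l\varphi_t]=0$. Therefore

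$$\mathbb E[\varphi F]=\sum_l\|\varphi_l\|^2=\|\varphi\|^2.$$

Finally, the map $X_{m,l}\mapsto Z_{m,l}$ is $\epsilon$-DP. The privacy inequality holds for each fixed value of the other entries, and we may integrate it because they are independent of $X_{m,l}$. For these $\mathsf M$ maps, $\varphi_l$ is exactly the variable $f^\perp$ of Definition 3. Hence $\|\varphi_l\|^2\ge\Delta(f)$. ∎

Let $W=(U_1,\dots,U_{\mathsf M},\Omega,Y)$. Lemma 2, the inequality $x^2\ge2x\varphi-\varphi^2$ and Lemma 3 give

$$\begin{aligned}\mathtt{MSE}&\ge\|F-\mathbb E[F|W]\|^2\\&\ge\|\varphi\|^2-2\,\mathbb E\big[\mathbb E[\varphi|W]\,(F-\mathbb EF)\big]\\&\ge L\Delta(f)-2\sqrt{L\,\mathrm{Var}f}\;\|\mathbb E[\varphi|W]\|.\end{aligned}\tag{6}$$

It remains to show that $\|\mathbb E[\varphi|W]\|=o(\sqrt L)$, uniformly over schemes.

### C. The Effect of a Short Transcript

An event in variables $V_1,\dots,V_{\mathsf M}$ is a *cylinder intersection* if its indicator is $\prod_m c_m$, where $c_m$ is $\{0,1\}$-valued and does not depend on $V_m$.

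**Proposition 3.** *Let $V_1,\dots,V_{\mathsf M}$ be independent. Let $\boldsymbol\xi_m$ be a function of $V_m$ that is uniform on $\{-1,1\}^L$, and put $S=\sum_l\prod_m\xi_{m,l}$. Suppose $Y$ takes at most $2^k$ values and every event $\{Y=y\}$ is a cylinder intersection. Then*

$$\|\mathbb E[S|Y]\|^2\le\begin{cases}4k,&\mathsf M=2,\\ O(k^{1/2}L^{5/6}),&\mathsf M\ge3\text{ and }1\le k\le L.\end{cases}$$

*Proof.* See Appendix A. ∎

To apply this, fix $j$ and let $\kappa>0$ be a constant with $|g_{m,j}|\le\kappa/2$ for all $m$. Then $|\alpha_{m,j,l}|\le\kappa$. Given the inputs, shares and coins, draw independent signs $\xi_{m,l}$ with means $\alpha_{m,j,l}/\kappa$. These signs play no part in the protocol, so

$$\mathbb E\Big[\sum_l\prod_m\alpha_{m,j,l}\,\Big|\,W\Big]=\kappa^{\mathsf M}\,\mathbb E[S|W].\tag{7}$$

For every nonempty $\mathcal I\subseteq[L]$,

$$\mathbb E\Big[\prod_{l\in\mathcal I}\xi_{m,l}\,\Big|\,U_m\Big]=\kappa^{-|\mathcal I|}\,\mathbb E\Big[\prod_{l\in\mathcal I}\alpha_{m,j,l}\,\Big|\,U_m\Big]=0.$$

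For the last equality, condition on $Z_{m,l}$, where $l$ is the last index of $\mathcal I$ in owner $m$'s order. All other factors are then fixed, and this factor has mean zero. Hence $\boldsymbol\xi_m$ is uniform on $\{-1,1\}^L$ given $U_m$, whatever the encoder is.

Let $V_m$ consist of $\mathbf X_m$, all of owner $m$'s shares, and $\boldsymbol\xi_m$. Condition on $(U_1,\dots,U_{\mathsf M},\Omega)$. The variables $V_m$ remain independent.

A candidate transcript $y$, together with $\Omega$, determines every message received by the nodes of $\mathcal K$. Let $c_m$ indicate that, on receiving these messages, group $m$ sends what $y$ prescribes. Induction over the schedule gives $\mathbf 1\{Y=y\}=\prod_mc_m$. Group $m$ holds nothing from owner $m$ except the fixed value $U_m$, so $c_m$ does not depend on $V_m$.

Proposition 3 therefore applies under this conditioning. Averaging over the conditioning and using (2), we get $\|\mathbb E[S|W]\|=o(\sqrt L)$, uniformly over schemes. Summing (7) over the $J$ values of $j$ gives $\|\mathbb E[\varphi|W]\|=o(\sqrt L)$. Substitution in (6) proves Proposition 2, and hence Theorem 1. ∎

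## Appendix A: Proof of Proposition 3

### A. Two Owners

Let $G_{m,l}=\xi_{m,l}|N_{m,l}|$, where the $N_{m,l}$ are standard normal variables independent of each other and of everything else. Then $\mathbf G_1,\mathbf G_2$ are independent standard Gaussian vectors. They remain independent given $Y$, since each event $\{Y=y\}$ is a rectangle. Moreover,

$$\mathbb E[\mathbf G_1^T\mathbf G_2\mid Y]=\tfrac2\pi\,\mathbb E[S|Y].$$

Let $\boldsymbol\Sigma_m=\mathrm{Cov}(\mathbf G_m|Y)$. It is positive definite because the conditional law has a density. Conditioning further on $\mathbf G_2$ gives

$$\begin{aligned}\mathrm{Var}(\mathbf G_1^T\mathbf G_2\mid Y)&\ge\mathbb E[\mathbf G_2^T\boldsymbol\Sigma_1\mathbf G_2\mid Y]\ge\mathrm{tr}(\boldsymbol\Sigma_1\boldsymbol\Sigma_2)\\&\ge L+\ln\det\boldsymbol\Sigma_1+\ln\det\boldsymbol\Sigma_2.\end{aligned}$$

The last step applies $\lambda\ge1+\ln\lambda$ to the eigenvalues of $\boldsymbol\Sigma_1^{1/2}\boldsymbol\Sigma_2\boldsymbol\Sigma_1^{1/2}$.

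The Gaussian law maximizes entropy for a given covariance, so $\mathbb E\ln\det\boldsymbol\Sigma_m\ge-2I(\mathbf G_m;Y)$. The variable $\mathbf G_1^T\mathbf G_2$ has mean $0$ and variance $L$. By the law of total variance,

$$\|\mathbb E[S|Y]\|^2\le\frac{\pi^2}{2}\big(I(\mathbf G_1;Y)+I(\mathbf G_2;Y)\big).\tag{8}$$

By independence, the sum of the two informations is at most $I(\mathbf G_1,\mathbf G_2;Y)\le k\ln2$. Finally, $(\pi^2/2)\ln2<4$. ∎

### B. Three or More Owners

Put $u_l=\prod_m\xi_{m,l}$; these are independent uniform signs. Let $\bar S=\mathbb E[S|Y]$. For $z\in\mathbb C$, define

$$w_z=\prod_l(1+zu_l),\qquad\Phi(z)=\mathbb E[\mathrm{sign}(\bar S)\,w_z].$$

Then $\Phi$ is a real polynomial with $\Phi'(0)=\mathbb E|\bar S|$. For $z\in[-1,1]$, the variable $w_z$ is nonnegative with mean $1$, so $|\Phi(z)|\le1$.

To bound $\Phi$ at complex points, we use the inequality of [16], which follows from $\mathsf M$ applications of Cauchy–Schwarz. For a bounded function $w$ and a cylinder intersection $\mathcal B$,

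$$|\mathbb E[\mathbf 1_{\mathcal B}\,w]|^{2^{\mathsf M}}\le\mathbb E\prod_{\tau\in\{0,1\}^{\mathsf M}}w^{(\tau)}(V_1^{\tau_1},\dots,V_{\mathsf M}^{\tau_{\mathsf M}}).$$

Here $V_m^0,V_m^1$ are independent copies of $V_m$. The superscript $(\tau)$ denotes complex conjugation when $\sum_m\tau_m$ is odd, and has no effect otherwise.

For $w=w_z$, the right side equals $\beta^L$, where

$$\beta=\sum_{\mathcal J\subseteq\{0,1\}^{\mathsf M}}\Big(\prod_{\tau\in\mathcal J}z^{(\tau)}\Big)\,\mathbb E\prod_{\tau\in\mathcal J}\prod_m\zeta_{m,\tau_m}$$

and the $2\mathsf M$ variables $\zeta_{m,0},\zeta_{m,1}$ are independent uniform signs. The expectation vanishes unless every sign occurs an even number of times. This excludes all sets $\mathcal J$ of odd size. It also excludes sets of size two, since two distinct points differ in some coordinate.

With $c=2^{2^{\mathsf M}}$, it follows that $|\beta|\le1+c|z|^4$ for $|z|\le1$. Summing over the values of $Y$ gives

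$$|\Phi(z)|\le2^ke^{cL|z|^4}\le e^{(c+1)k}\qquad\text{for }|z|\le\rho:=(k/L)^{1/4}.$$

By Cauchy's estimate, the coefficient of $z^i$ has magnitude at most $e^{(c+1)k}\rho^{-i}$. Truncate $\Phi$ at degree $D=2(c+1)k$. On $[-\rho/2,\rho/2]$ the discarded terms sum to at most $e^{(c+1)k}2^{-D}\le1$, so the truncation is bounded by $2$ there.

Bernstein's inequality states that a real polynomial of degree at most $D$, bounded by $1$ on $[-1,1]$, has derivative of magnitude at most $D$ at zero. After rescaling,

$$\mathbb E|\bar S|=\Phi'(0)\le4D/\rho=O(k^{3/4}L^{1/4}).$$

Also $\mathbb E\bar S^4\le\mathbb ES^4\le3L^2$. Hölder's inequality gives

$$\mathbb E\bar S^2\le(\mathbb E|\bar S|)^{2/3}(\mathbb E\bar S^4)^{1/3}=O(k^{1/2}L^{5/6}).\qquad∎$$

## Appendix B: Additional Proofs

### A. Lower Bounds in Theorem 2

We first compare arbitrary private maps with additive noise, by the usual averaging argument for location problems.

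**Lemma 4.** *Let $\mu^{(\lambda)}$ be uniform on $\mathcal X=[-\lambda,\lambda]$. Then $v(\mu^{(\lambda)})\to\sigma^*(\epsilon)^2$ as $\lambda\to\infty$.*

*Proof.* Additive noise gives $v(\mu^{(\lambda)})\le\sigma^*(\epsilon)^2$. For the other direction, choose an $\epsilon$-DP estimate $\hat X$ whose error $R_\lambda=\hat X-X$ satisfies $\mathbb ER_\lambda^2\le v(\mu^{(\lambda)})+1/\lambda$.

Let $\psi:\mathbb R\to[0,1]$ be continuous and let $|t|\le1$. Apply privacy to the inputs $x$ and $x+t$ whenever both lie in $\mathcal X$, and average over $x$. This gives

$$\mathbb E\psi(R_\lambda)\le e^\epsilon\,\mathbb E\psi(R_\lambda+t)+\frac1{2\lambda}.$$

Take a sequence of $\lambda$ that attains the lower limit of $v(\mu^{(\lambda)})$. The second moments are bounded, so along a subsequence $R_\lambda$ converges weakly to some $R$. In the limit, $\mathbb E\psi(R)\le e^\epsilon\mathbb E\psi(R+t)$ for all such $\psi$ and $t$. By regularity the same inequality holds for indicators of Borel sets, so $x\mapsto x+R$ is $\epsilon$-DP. Hence

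$$\sigma^*(\epsilon)^2\le\mathbb ER^2\le\liminf_{\lambda\to\infty} v(\mu^{(\lambda)}).\qquad∎$$

*Case 1: $\mathsf N>\mathsf T+\mathsf E+2\mathsf A$ and $(\mathsf M-1)\mathsf T<\mathsf K\le\mathsf{MT}$.* Fix $\lambda$. For large $L$ we have $\Lambda\ge\lambda$, and the worst-case error is at least the average-case error under $\mu^{(\lambda)}$. Proposition 2 and (3) give

$$\liminf_{L\to\infty}\mathtt{MSE}^*_{\rm wc}(L,k)/L\ge v(\mu^{(\lambda)})^{\mathsf M}.$$

Now let $\lambda\to\infty$ and apply Lemma 4.

*Case 2: $\mathsf N>\mathsf T+\mathsf E+2\mathsf A$ and $\mathsf K\le(\mathsf M-1)\mathsf T$.* Here $\mathsf K>\mathsf T$, so $\mathsf M\ge3$. Set every entry of the last owner to $\Lambda$ and treat its shares as part of $\Omega$. Dividing the output by $\Lambda$ gives a scheme for the product of $\mathsf M-1$ inputs. Apply Proposition 2 to it with uniform bits. By (4),

$$\mathtt{MSE}\ge\Lambda^2L\big(v_0^{\mathsf M-1}-o(1)\big).$$

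*Case 3: $\mathsf N\le\mathsf T+\mathsf E+2\mathsf A$.* Partition the nodes into $\mathcal K,\mathcal E,\mathcal A_1,\mathcal A_2$, of sizes at most $\mathsf T,\mathsf E,\mathsf A,\mathsf A$. Draw $\mathbf X_1$ uniformly from $\{0,1\}^L$ and, independently, $\mathbf X_2$ uniformly from $\{-\Lambda,\Lambda\}^L$. Set all other entries to $\Lambda$.

Let $U$ be owner 1's shares at $\mathcal K$. Given $U$, draw a conditionally independent copy $\mathbf X_1'$ of owner 1's vector, together with a copy of all its shares. Let $F'$ be the target for $\mathbf X_1'$. Run the protocol with $\mathcal E$ silent, with $\mathcal A_1$ using the copied shares, and with $\mathcal A_2$ using the original shares.

This execution is an attack by $\mathcal A_1$ on the input $\mathbf X_1$. It is also an attack by $\mathcal A_2$ on the input $\mathbf X_1'$. The triangle inequality therefore gives

$$4\,\mathtt{MSE}\ge\mathbb E(F-F')^2=2\Lambda^{2\mathsf M-2}\sum_l\mathbb E\,\mathrm{Var}(X_{1,l}|U)\ge2\Lambda^{2\mathsf M-2}Lv_0.$$

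The last step uses (4) and the fact that each map $X_{1,l}\mapsto U$ is $\epsilon$-DP. This case needs no bound on communication.

Since $\Lambda\to\infty$, the limit is infinite in Cases 2 and 3. This completes the proof of Theorem 2. ∎

### B. Proof of Theorem 3

For achievability, encode each row once as in Section III-D, using maps that come close enough to attaining $v(\mu_1)$ and $v(\mu_2)$. Run the second phase of Proposition 1 for each of the $d^2$ pairs of rows. The same shares serve all pairs, so privacy is unchanged.

For the converse, order owner 1's entries column by column from left to right. Order owner 2's entries column by column from right to left. For each entry, let $\alpha$ be its prediction error given $U_m$ and all preceding entries, so that $|\alpha|\le2$. For rows $i$ and $i'$, put

$$\varphi^{ii'}=\sum_l\alpha_1(i,l)\,\alpha_2(i',l).$$

The proofs of Lemmas 2 and 3 apply to each output entry, with the same $W$. Since $\mathrm{Var}f\le1$, inequality (6) shows that entry $(i,i')$ has error at least

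$$Lv(\mu_1)v(\mu_2)-2\sqrt L\,\|\mathbb E[\varphi^{ii'}|W]\|.\tag{9}$$

Construct signs for all entries as in Section IV-C, with $\kappa=2$. Condition on $(U_1,U_2,\Omega)$. By the argument given there, all $2dL$ signs are independent and uniform, and the level sets of $Y$ are rectangles. The $2d$ Gaussian rows constructed as in Appendix A-A are thus independent, and their mutual informations with $Y$ sum to at most $k\ln2$.

Let $S^{ii'}$ be the inner product of row $i$ of owner 1's signs and row $i'$ of owner 2's signs. Apply (8) to each pair of rows. Averaging over the pairs and over the conditioning gives

$$\frac1{d^2}\sum_{i,i'}\|\mathbb E[S^{ii'}|W]\|^2\le\frac{4k}{d}.$$

By (7), some pair satisfies $\|\mathbb E[\varphi^{ii'}|W]\|\le8\sqrt{k/d}$. Substitution in (9) proves the theorem. ∎
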